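\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tV}{\tilde V}
\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{st}{Statement}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[A second-order Tsirelson theorem]{A second-order Tsirelson theorem for mixed volumes of convex compact $GB$-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K_1,\dots,K_k$ be convex compact $GB$-sets in a separable Hilbert space. Dospolova's extension of Tsirelson's theorem identifies their mixed volume, up to a constant factor, with the mean mixed volume of their $k$-dimensional Gaussian spectra.

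We strengthen this identity to a mean square estimate. If the mixed volume is positive, then the random mixed volume is a non-random multiple of the mixed surface area of the spectra of $K_2,\dots,K_k$, up to an error whose weighted second moment is bounded by an Alexandrov--Fenchel deficit of the original sets. The constant is absolute and is optimal up to a factor of at most $40$. The set $K_1$ may be replaced by a formal linear combination of sets.

It follows that non-degenerate equality in the Alexandrov--Fenchel inequality for such sets is equivalent to an almost sure identity for their spectra. For sets of dimension at least $k\ge2$ we deduce the equality cases of Minkowski's inequality for $V_k$ and a uniqueness theorem of Alexandrov--Fenchel--Jessen type. As an example, the volume and the surface area of the convex hull of Brownian motion in $\R^n$, divided by their means, differ by $O(n^{-1/2})$ in $L^1$.
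\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Intrinsic and mixed volumes}
All convex sets in this paper are non-empty. We write $B^d$ for the unit ball of $\R^d$ and $\kappa_d$ for its volume. The \emph{mixed volume} $\tV_d$ is the symmetric Minkowski multilinear function of $d$ convex compact subsets of $\R^d$ that satisfies $\tV_d(K[d])=\Vol_d(K)$. Here $K[j]$ stands for $j$ copies of $K$. The \emph{intrinsic volumes}
\[
V_k(K)=\frac{\binom dk}{\kappa_{d-k}}\,\tV_d(K[k],B^d[d-k])
\]
are unchanged when $K$ is placed in a larger Euclidean space. Sudakov \cite{Su} and Chevet \cite{Ch} used this to define $V_k$ for convex subsets of an infinite-dimensional separable Hilbert space $H$, by approximation from inside. In the same way Dospolova \cite{Do} defined the mixed volume of convex sets $K_1,\dots,K_k\subset H$:
\begin{equation}\label{def}
\tV(K_1,\dots,K_k)=\sup\frac{\binom dk}{\kappa_{d-k}}\,\tV_d(K_1',\dots,K_k',B^d[d-k]).
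\end{equation}
The supremum runs over $d\ge k$ and convex compact sets $K_i'\subset K_i$ lying in a common $d$-dimensional subspace. The expression under the supremum does not depend on the choice of this subspace. The mixed volume of the empty tuple is $1$.

\subsection{Tsirelson's and Dospolova's theorems}
Let $\xi_1,\xi_2,\dots$ be independent \emph{isonormal} processes on $H$, that is, centered Gaussian processes whose covariance is the inner product. A \emph{$GB$-set} is a set on which such a process has a bounded modification. The \emph{$n$-dimensional spectrum} $\spec_nK\subset\R^n$ of a convex compact $GB$-set $K$ is the closed convex hull of the points
\[
(\xi_1(h),\dots,\xi_n(h)),
\]
where $h$ runs over a countable dense subset of $K$. For any choice of this subset, it is almost surely the closure of the spectrum considered in \cite{Ts,Do}; see \cite[Corollary 1]{Do}.

\begin{thm}[Tsirelson \cite{Ts}; Sudakov \cite{Su} for $k=1$]\label{thTs}
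Every convex compact $GB$-set $K\subset H$ satisfies
\[
V_k(K)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\Vol_k(\spec_kK).
\]
\end{thm}

\begin{thm}[Dospolova \cite{Do}]\label{thDo}
Any convex compact $GB$-sets $K_1,\dots,K_k\subset H$ satisfy
\[
\tV(K_1,\dots,K_k)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\tV_k(\spec_kK_1,\dots,\spec_kK_k).
\]
\end{thm}

These quantities are finite, and $\tV(K[k])=V_k(K)$. Our aim is to show that the mixed volumes of the sets also control the error that appears when the expectation in Theorem \ref{thDo} is omitted.

\subsection{Earlier work}
The closest result we know is due to Long \cite{Lo}. He expressed $\tV(K,L)$ through the suprema of the isonormal process and their Malliavin derivatives, and he found the equality cases in $\tV(K,L)^2\ge V_2(K)V_2(L)$. The case $k=1$ of Theorem \ref{main} below can be obtained from his formula by a Wiener chaos expansion. Theorems \ref{thAF} and \ref{thMink} extend his equality result from two sets to any number of sets.

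Paouris, Pivovarov and Valettas \cite{PPV} proved concentration for the $k$-th root of the volume of a random $k$-dimensional projection of a symmetric convex body in $\R^d$. Their range of $k$ is determined by the variance of the support function. Bolotin and Zaporozhets \cite{BZ} recently computed expected mixed volumes for convex hulls of independent random walks and L\'evy processes, which generalizes the Wiener spiral example of \cite{Do}.

Classical stability estimates for inequalities between mixed volumes, with constants depending on the dimension, are presented in \cite[Section 7.6]{Sch}. For the equality problem in the finite-dimensional Alexandrov--Fenchel inequality see \cite{SvH2} and the preprint \cite{AF}. Neither of these two papers is used here.

\section{Main results}

\subsection{A second-order form of Tsirelson's theorem}
We first fix a normalization. For convex compact sets $L_1,\dots,L_j\subset\R^n$, $0\le j\le n$, put
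\[
W_n(L_1,\dots,L_j)=\frac1{\kappa_n}\tV_n(L_1,\dots,L_j,B^n[n-j]).
\]
For convex compact $GB$-sets $K_1,\dots,K_j\subset H$ put
\begin{align*}
X_n(K_1,\dots,K_j)&=W_n(\spec_nK_1,\dots,\spec_nK_j),\\
v(K_1,\dots,K_j)&=\frac{j!}{(2\pi)^{j/2}}\,\tV(K_1,\dots,K_j).
\end{align*}
Theorem \ref{thDo} then reads $\E X_k(K_1,\dots,K_k)=v(K_1,\dots,K_k)$. We extend $X_n$ and $v$ by multilinearity to finite formal linear combinations of sets with real coefficients.

Let $\C=(C_1,\dots,C_{k-1})$ be a tuple with $v(\C)>0$; it is empty if $k=1$. The \emph{Alexandrov--Fenchel deficit} of a formal combination $F$ with respect to $\C$ is
\[
\Delta(F;\C)=\frac{v(F,\C)^2}{v(\C)}-v(F,F,\C).
\]

\begin{thm}\label{main}
Let $n\ge k\ge1$ and $c_k=\min\{k,40\}$. Let $\C$ be a $(k-1)$-tuple of convex compact $GB$-subsets of $H$ with $v(\C)>0$, and let $F$ be a formal linear combination of convex compact $GB$-subsets of $H$. Then $X_n(\C)>0$ almost surely, and for all $t\in\R$
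\begin{equation}\label{eqmain}
0\le\E\frac{\big(X_n(F,\C)-tX_n(\C)\big)^2}{X_n(\C)}-\frac{\big(v(F,\C)-t\,v(\C)\big)^2}{v(\C)}\le\frac{c_k}{n-k+1}\,\Delta(F;\C).
\end{equation}
\end{thm}

For $n=k$ and $F=K$, the variables $X_k(K,\C)$ and $X_k(\C)$ are, up to constant factors, the random mixed volume of Theorem \ref{thDo} and the mixed surface area of the spectra of $C_1,\dots,C_{k-1}$.

\begin{rem}
The middle term of \eqref{eqmain} is a polynomial in $t$. Since it is bounded, its linear coefficient vanishes, and for $n=k$ this is exactly Theorem \ref{thDo}. Our proof uses that theorem. The new assertion is the upper bound in \eqref{eqmain}.
\end{rem}

\begin{rem}\label{sharp}
If every $C_i$ is a finite sum of segments, then \eqref{eqmain} holds with $1$ in place of $c_k$. For every $n\ge k\ge1$ it fails with any constant less than $1$, even when the $C_i$ are segments and $F$ is a single set. We do not know whether the constant $1$ works for all $\C$.
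\end{rem}

Applying Theorem \ref{main} to one set after another gives an error term for Theorem \ref{thDo} without random weights.

\begin{cor}\label{corL1}
Let $K_1,\dots,K_k\subset H$ be convex compact $GB$-sets with positive mixed volume, and put
\[
\delta_j=1-\frac{j+1}{j}\cdot\frac{\tV(K_1,\dots,K_{j-1})\,\tV(K_1,\dots,K_j,K_j)}{\tV(K_1,\dots,K_j)^2},\qquad 1\le j\le k.
\]
Then $\delta_j\in[0,1]$, and for all $n\ge k$
\[
\E\left|\frac{X_n(K_1,\dots,K_k)}{v(K_1,\dots,K_k)}-1\right|\le\sum_{j=1}^k\sqrt{\frac{c_j\delta_j}{n-j+1}}\le13\sqrt{k\max_j\delta_j}.
\]
\end{cor}

For $n=k$ the last bound has the right order. Indeed, $X_k(B^d[k])$ is distributed as a product $\chi_d\cdots\chi_{d-k+1}$ of independent chi variables. So if all $K_j=B^d$ and $d\to\infty$, then $\delta_j\sim1/(2d)$, while the left-hand side is asymptotic to $\sqrt{k/(\pi d)}$.

\subsection{Equality cases in Hilbert space}
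Inequalities between mixed volumes pass to $H$ by approximation, but their equality cases do not. Theorem \ref{main} gives access to them because $F$ may be a difference of sets.

\begin{thm}\label{thAF}
Let $k\ge2$, let $K,L,C_1,\dots,C_{k-2}\subset H$ be convex compact $GB$-sets, and write $\C=(C_1,\dots,C_{k-2})$. Suppose that $\tV(L,L,\C)>0$. Then
\begin{equation}\label{AFH}
\tV(K,L,\C)^2\ge\tV(K,K,\C)\,\tV(L,L,\C).
\end{equation}
Equality holds if and only if there is a non-random $a\ge0$ such that, almost surely,
\begin{equation}\label{as}
\tV_k(\spec_kK,M,\spec_k\C)=a\,\tV_k(\spec_kL,M,\spec_k\C)
\end{equation}
for all convex compact $M\subset\R^k$. In that case $a=\tV(K,L,\C)/\tV(L,L,\C)$.
\end{thm}

Here and below, operations are applied to tuples entry by entry. Sets $K,L$ are \emph{homothetic} if $K=aL+w$ with $a>0$ and $w\in H$.

\begin{thm}\label{thMink}
Let $k\ge2$, and let $K,L,K_1,\dots,K_k\subset H$ be convex compact $GB$-sets, each of dimension at least $k$ (possibly infinite).
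\begin{enumerate}
\item We have $\tV(K_1,\dots,K_k)^k\ge V_k(K_1)\cdots V_k(K_k)$, with equality if and only if the sets $K_i$ are pairwise homothetic.
\item If $\tV(K[k-1],M)=\tV(L[k-1],M)$ for all polytopes $M\subset H$, then $K$ is a translate of $L$.
\end{enumerate}
\end{thm}

The second part is the Hilbert space form of the Alexandrov--Fenchel--Jessen uniqueness theorem \cite[Section 8.1]{Sch}.

\subsection{Example: the convex hull of the Wiener spiral}
Let $K$ be the closed convex hull of the \emph{Wiener spiral} $\{\mathbf 1_{[0,t]}:0\le t\le1\}\subset L^2[0,1]$. Its $n$-dimensional spectrum is the convex hull $\Gamma_n$ of a standard Brownian path in $\R^n$ run up to time $1$. Gao and Vitale \cite{GV} showed that
\begin{equation}\label{GV}
V_j(K)=\kappa_j/j!,
\end{equation}
and Eldan \cite{El} computed the mean volume and the mean surface area of $\Gamma_n$. We show that in high dimension these two random variables are nearly proportional.

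\begin{thm}\label{thW}
Let $1\le k\le n$ and $U_j=V_j(\Gamma_n)/\E V_j(\Gamma_n)$. Then
\[
\big(\E|U_k-U_{k-1}|\big)^2\le\E\frac{(U_k-U_{k-1})^2}{U_{k-1}}\le\frac{c_k}{(k+1)(n-k+1)}\le\frac{40}{n+1}.
\]
\end{thm}

The paper continues as follows. Section \ref{prel} lists the standard facts we need. Section \ref{step} contains the main estimate, which concerns a single projection onto a random hyperplane. In Section \ref{pfmain} we apply it in all dimensions above $n$ and obtain Theorem \ref{main}. This recursion is modelled on the local-to-global arguments for high-dimensional expanders (see, e.g., \cite{AL}). Sections \ref{pfrem}--\ref{pfW} prove the remaining assertions.

\section{Preliminaries}\label{prel}

\subsection{Properties of mixed volumes}
Our reference is \cite[Chapters 5 and 7]{Sch}. We identify a convex compact subset of $\R^n$ with its support function on $S^{n-1}$, so that $B^n$ is the constant $1$. A \emph{virtual body} is a difference of two support functions. Orthogonal projection onto a subspace $\Pi$ is written $L|\Pi$ and corresponds to restricting the support function.

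Mixed volumes of convex compact sets are monotone, continuous and translation invariant. They extend multilinearly to virtual bodies. In each argument they are integrals against a finite measure, so they commute with averaging. The mixed volume of $L_1,\dots,L_n$ is positive if and only if there are segments in $L_1,\dots,L_n$ with linearly independent directions. If $x_1,\dots,x_r$ are linearly independent and $\Pi$ is their span, then
\begin{equation}\label{proj}
\begin{split}
&\tV_n([0,x_1],\dots,[0,x_r],L_1,\dots,L_{n-r})\\
&\qquad=\frac{(n-r)!}{n!}\,|x_1\wedge\dots\wedge x_r|\,\tV_{n-r}(L_1|\Pi^\perp,\dots,L_{n-r}|\Pi^\perp).
\end{split}
\end{equation}

Let $x$ be a standard Gaussian vector in $\R^n$ and $I_x=\sqrt{\pi/2}\,[-x,x]$. Then $\E I_x=B^n$. For a tuple $\mathcal L$ of at most $n-1$ virtual bodies, \eqref{proj} gives
\begin{equation}\label{kub}
W_n(I_x,\mathcal L)=\frac{|x|}{\E|x|}\,W_{n-1}(\mathcal L|x^\perp),\qquad W_n(\mathcal L)=\E W_{n-1}(\mathcal L|x^\perp).
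\end{equation}
The constant in the first identity is found by taking balls. The second identity, Kubota's formula, is the expectation of the first.

\subsection{The Alexandrov--Fenchel form}
Let $n\ge k+1$, and let $\C$ be a $(k-1)$-tuple of convex compact subsets of $\R^n$ with $W_n(\C)>0$. For virtual bodies $f,g$ put
\begin{equation}\label{D}
D(f,g)=\frac{W_n(f,\C)\,W_n(g,\C)}{W_n(\C)}-W_n(f,g,\C),\qquad D(f)=D(f,f).
\end{equation}
This form is positive semidefinite. Indeed, the Alexandrov--Fenchel inequality gives $D(f)\ge0$ for support functions. We have $D(B^n,\cdot)=0$, and a smooth function becomes a support function when a large constant is added. The general case follows by approximation. In particular, $D$ satisfies the Cauchy--Schwarz inequality.

We also need the iterated form of the Alexandrov--Fenchel inequality:
\begin{equation}\label{genAF}
\tV_n(L_1,\dots,L_n)^m\ge\prod_{i=1}^m\tV_n(L_i[m],L_{m+1},\dots,L_n),\qquad 1\le m\le n.
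\end{equation}

\subsection{Spectra}\label{spectra}
Let $K_1,\dots,K_j\subset H$ be convex compact $GB$-sets. By rotation invariance, the projections of their $n$-dimensional spectra onto an independent hyperplane, identified isometrically with $\R^{n-1}$, have the joint law of their $(n-1)$-dimensional spectra. Hence \eqref{kub} and Theorem \ref{thDo} give
\begin{equation}\label{mean}
\E X_n(K_1,\dots,K_j)=v(K_1,\dots,K_j),\qquad n\ge j.
\end{equation}

Let $K_i^\nu$ be the convex hull of the first $\nu$ points of a dense sequence in $K_i$. Almost surely the sets $\spec_nK_i^\nu$ increase and converge to $\spec_nK_i$ in the Hausdorff metric. By continuity, \eqref{mean} and monotone convergence,
\begin{equation}\label{approx}
\begin{split}
X_n(K_1^\nu,\dots,K_j^\nu)&\uparrow X_n(K_1,\dots,K_j)\quad\text{almost surely},\\
v(K_1^\nu,\dots,K_j^\nu)&\uparrow v(K_1,\dots,K_j).
\end{split}
\end{equation}
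The same holds if only some of the sets are approximated.

By \eqref{def}, $v(K_1,\dots,K_j)>0$ if and only if the $K_i$ contain segments with linearly independent directions. This property passes to subtuples. For $n\ge j$ the Gaussian images of these directions are almost surely linearly independent, so it also implies $X_n(K_1,\dots,K_j)>0$ almost surely.

\section{Projection onto a random hyperplane}\label{step}

\begin{st}\label{one}
Let $n\ge k+1\ge2$ and $r=n-k+1$. Let $\C$ be a $(k-1)$-tuple of convex compact subsets of $\R^n$ with $W_n(\C)>0$, and let $f$ be a virtual body. Then
\begin{equation}\label{eqone}
\E\frac{W_{n-1}(f|x^\perp,\C|x^\perp)^2}{W_{n-1}(\C|x^\perp)}-\frac{W_n(f,\C)^2}{W_n(\C)}\le\varepsilon_r\,D(f),
\end{equation}
where
\[
\varepsilon_r=\min\left\{\frac{k}{(r-1)(r+k)},\ \frac{\pi+3}{r(r-1)}+\frac18e^{-r/(4\pi)}\right\}.
\]
\end{st}

The second expression is summable in $r$ and does not involve $k$. This is what makes the constant in Theorem \ref{main} absolute.

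\subsection{Reductions}
The function $x\mapsto W_n(I_x,\C)$ is a non-zero seminorm, so the random denominator in \eqref{eqone} is almost surely positive. By continuity and Fatou's lemma, we may assume that the $C_i$ are smooth bodies of positive curvature. By scaling we may assume that $W_n(\C)=1$. By \eqref{kub}, neither side of \eqref{eqone} changes when a multiple of $B^n$ is added to $f$. So we may also assume that $W_n(f,\C)=0$. Put
\[
N(x)=W_n(I_x,\C),\qquad \Lambda(x)=W_n(f,I_x,\C)=-D(f,I_x).
\]
Then $\E N=1$ and $\E\Lambda=0$, and by \eqref{kub} the left-hand side of \eqref{eqone} equals
\[
J=\E\big(\Lambda^2/N\big).
\]
Since $W_n(I_x,I_x,\C)=0$, we have $D(I_x)=N(x)^2$. Therefore
\begin{equation}\label{pointwise}
\Lambda^2\le D(f)\,N^2.
\end{equation}
Pointwise bounds of this kind, obtained by inserting a segment into the Alexandrov--Fenchel inequality, appear in \cite{GHP,FGM}. By itself \eqref{pointwise} gives only $J\le D(f)$.

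To do better we average over the segments first. If $\E\varphi(x)^2<\infty$, then $g_\varphi=\E\big(\varphi(x)I_x\big)$ is a virtual body, and
\begin{equation}\label{dual}
\big(\E\varphi\Lambda\big)^2=D(f,g_\varphi)^2\le D(f)\,D(g_\varphi).
\end{equation}
We estimate $D(g_\varphi)$ in two ways.

\subsection{The first bound}

\begin{lm}\label{FH}
Let $r\ge2$ and $p>0$. Suppose that the pair $(\theta_1,\theta_2)$ has density proportional to $(1-\langle\theta_1,\theta_2\rangle^2)^{p/2}$ on $S^{r-1}\times S^{r-1}$. Then every $\varphi\in L^2(S^{r-1})$ satisfies
\[
\E\varphi(\theta_1)\varphi(\theta_2)\ge-\frac{p}{(r-1)(r+p)}\,\E\varphi(\theta_1)^2.
\]
\end{lm}

\begin{proof}
By the Funk--Hecke theorem, spherical harmonics diagonalize the form on the left. The eigenvalues in odd degrees vanish. In degree $2j$ the eigenvalue is the mean of the normalized Gegenbauer polynomial:
\[
\lambda_j=\E\,{}_2F_1\Big(-j,\,j+\frac r2-1;\,\frac{r-1}2;\,\beta\Big),\qquad\beta=1-\langle\theta_1,\theta_2\rangle^2.
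\]
The variable $\beta$ has the beta distribution with parameters $\frac{r+p-1}2$ and $\frac12$. Integrating term by term and using the Pfaff--Saalsch\"utz formula \cite[Theorem 2.2.6]{AAR}, we get
\[
\lambda_j={}_3F_2\Big(-j,\,j+\tfrac r2-1,\,\tfrac{r+p-1}2;\,\tfrac{r-1}2,\,\tfrac{r+p}2;\,1\Big)
=\frac{(\frac12)_j\,(-\frac p2)_j}{(\frac{r-1}2)_j\,(\frac{r+p}2)_j},
\]
where $(a)_j$ is the rising factorial. Thus $\lambda_0=1$, $\lambda_1=-p/((r-1)(r+p))$, and $|\lambda_j|$ is non-increasing.
\end{proof}

Take $\varphi=\Lambda/N$. This function is bounded by \eqref{pointwise} and depends only on $x/|x|$. Let $\mu$ be the probability measure on $(\R^n)^r$ that has density
\begin{equation}\label{mu}
W_n(I_{x_1},\dots,I_{x_r},\C)
\end{equation}
with respect to the standard Gaussian measure. Since $W_n(g_\varphi,\C)=\E\Lambda=0$, we have
\begin{equation}\label{pair}
D(g_\varphi)=-\int\varphi(x_1)\varphi(x_2)\,d\mu,\qquad J=\E\varphi\Lambda=\int\varphi(x_1)^2\,d\mu.
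\end{equation}

By \eqref{proj}, the density \eqref{mu} is $|x_1\wedge\dots\wedge x_r|$ times a function of the span $\Pi$ of the $x_i$. The linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW} decomposes Lebesgue measure on $(\R^n)^r$ according to $\Pi$, with Jacobian $|x_1\wedge\dots\wedge x_r|^{n-r}$. Hence, given $\Pi$, the vectors have density proportional to $|x_1\wedge\dots\wedge x_r|^k$ with respect to the standard Gaussian measure on $\Pi^r$. Integrating out $x_3,\dots,x_r$ leaves a constant multiple of $|x_1\wedge x_2|^k$.

So Lemma \ref{FH} with $p=k$ applies, conditionally on $\Pi$, to the directions of $x_1$ and $x_2$. With \eqref{pair} it gives $D(g_\varphi)\le\frac{k}{(r-1)(r+k)}J$. Now \eqref{dual} yields
\begin{equation}\label{first}
J\le\frac{k}{(r-1)(r+k)}\,D(f).
\end{equation}

\subsection{The second bound}
We write the mixed volume as a Dirichlet form. This device goes back to Hilbert and Alexandrov; see \cite{SvH1}. The symbol $\nabla$ denotes the spherical gradient.

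\begin{lm}\label{dir}
There is an absolutely continuous probability measure $S$ on $S^{n-1}$ such that, for all virtual bodies $g$ and all $e\in\R^n$,
\[
W_n(g,\C)=\int g\,dS,\qquad D(g)\le\frac1{r-1}\int|\nabla g|^2dS,\qquad\int\langle u,e\rangle^2S(du)\le\frac{|e|^2}r.
\]
\end{lm}

\begin{proof}
For smooth $g_1,g_2$ we have \cite{SvH1}
\[
W_n(g_1,g_2,\C)=\frac1{n\kappa_n}\int g_1\,\mathsf D\big(\nabla^2g_2+g_2I,R_1,\dots,R_{k-1},I[r-2]\big)\,du.
\]
Here $\mathsf D$ is the mixed discriminant on $u^\perp$, $I$ is the identity, and $R_i=\nabla^2C_i+C_iI$ is positive definite. Define a symmetric operator $T=T(u)$ on $u^\perp$ by $\tr(TA)=\mathsf D(A,R_1,\dots,R_{k-1},I[r-2])/(n\kappa_n)$.

If each $R_i$ is replaced by a rank one operator $a_i\otimes a_i$, then $T$ becomes a non-negative multiple of the orthogonal projection onto $\{u,a_1,\dots,a_{k-1}\}^\perp$. The multiple is zero unless this space has dimension $r-1$. By multilinearity, in general
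\begin{equation}\label{T}
0\le T\le\frac{\tr T}{r-1}\,I.
\end{equation}

Put $S(du)=\tr T(u)\,du$. Taking $g_2=1$ gives $W_n(g_1,\C)=\int g_1\,dS$, so $S$ has mass $1$. Mixed volumes are symmetric, so the operator $\mathcal Ag=\tr(T\nabla^2g)$ is symmetric with respect to $du$. Integrating the identity
\[
\mathcal A(g^2)=2g\mathcal Ag+2\langle T\nabla g,\nabla g\rangle
\]
and using $\mathcal A1=0$, we obtain
\begin{equation}\label{form}
W_n(g,g,\C)=\int g^2\,dS-\int\langle T\nabla g,\nabla g\rangle\,du.
\end{equation}
These identities extend to all virtual bodies, because the gradients of a convergent sequence of support functions converge boundedly almost everywhere.

The bound for $D(g)$ follows from \eqref{T}, \eqref{form} and $(\int g\,dS)^2\le\int g^2dS$. For $g=\langle\cdot,e\rangle$ the left-hand side of \eqref{form} is zero, and $|\nabla g|^2=|e|^2-g^2$. Hence $(r-1)\int g^2dS\le|e|^2-\int g^2dS$, which is the last assertion.
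\end{proof}

\begin{lm}\label{grad}
If $\E\varphi^2<\infty$, then $\displaystyle\int|\nabla g_\varphi|^2dS\le\frac{\pi+3}{2r}\,\E\varphi^2$.
\end{lm}

\begin{proof}
Put $Y=\nabla g_\varphi$ and $\|Y\|^2=\int|Y|^2dS$. The field $Y$ is bounded, and $Y(u)\perp u$. Differentiating $g_\varphi(u)=\sqrt{\pi/2}\,\E\varphi(x)|\langle x,u\rangle|$, we find
\[
\|Y\|^2=\E\varphi\Psi,\qquad\Psi(x)=\sqrt{\pi/2}\int\sgn\langle x,u\rangle\,\langle x,Y(u)\rangle\,S(du).
\]
It therefore suffices to prove that $\E\Psi^2\le\frac{\pi+3}{2r}\|Y\|^2$.

Let $u\ne\pm w$ be unit vectors, $t=\langle u,w\rangle$, $y\perp u$ and $y'\perp w$. For a smooth bounded function $\sigma$ with bounded derivatives, two Gaussian integrations by parts give
\begin{align*}
\E\langle x,y\rangle\langle x,y'\rangle\,\sigma(\langle x,u\rangle)\sigma(\langle x,w\rangle)
={}&\langle y,y'\rangle\,\E\sigma(\langle x,u\rangle)\sigma(\langle x,w\rangle)\\
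&+\langle y,w\rangle\langle y',u\rangle\,\E\sigma'(\langle x,u\rangle)\sigma'(\langle x,w\rangle).
\end{align*}
Let $\sigma$ run through mollifications of $\sgn$. The two expectations on the right tend to $\frac2\pi\arcsin t$ and $\frac2\pi(1-t^2)^{-1/2}$. Thus
\[
\E\Psi^2=\iint\left(\langle Y(u),Y(w)\rangle\arcsin t+\frac{\langle Y(u),w\rangle\langle Y(w),u\rangle}{\sqrt{1-t^2}}\right)S(du)\,S(dw).
\]

We split this integral into three parts and apply the last inequality of Lemma \ref{dir} to each. First, writing $Y_i$ for the coordinates of $Y$,
\[
\iint\langle Y(u),Y(w)\rangle\,t\;S(du)S(dw)=\sum_i\Big|\int Y_i(u)\,u\,S(du)\Big|^2\le\frac{\|Y\|^2}r.
\]
Second, $|\arcsin t-t|\le(\frac\pi2-1)t^2$ and $2|Y(u)||Y(w)|\le|Y(u)|^2+|Y(w)|^2$. So the term with $\arcsin t-t$ contributes at most $(\frac\pi2-1)\|Y\|^2/r$.

Third, by symmetry the integral of the remaining term is at most that of $\langle Y(u),w\rangle^2/\sqrt{1-t^2}$. We have $\langle Y(u),w\rangle^2\le|Y(u)|^2(1-t^2)$ and $(1-t^2)^{-1/2}\le1+\frac{t^2}{2(1-t^2)}$. Hence
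\[
\frac{\langle Y(u),w\rangle^2}{\sqrt{1-t^2}}\le\langle Y(u),w\rangle^2+\frac12|Y(u)|^2t^2,
\]
and this part contributes at most $\frac32\|Y\|^2/r$. The three bounds add up to $\frac{\pi+3}{2r}\|Y\|^2$.
\end{proof}

\begin{proof}[End of the proof of Statement \ref{one}]
Taking $\varphi=\Lambda$ in \eqref{dual} and using Lemmas \ref{dir} and \ref{grad}, we get
\[
\E\Lambda^2\le\frac{\pi+3}{2r(r-1)}\,D(f).
\]
By Lemma \ref{dir}, the seminorm $N(x)=\sqrt{\pi/2}\int|\langle x,u\rangle|S(du)$ has Lipschitz constant at most $\sqrt{\pi/(2r)}$. Since $\E N=1$, Gaussian concentration gives $\mathbf P(N<1/2)\le e^{-r/(4\pi)}$.

Where $N\ge1/2$, we have $\Lambda^2/N\le2\Lambda^2$. Where $N<1/2$, \eqref{pointwise} gives
\[
\Lambda^2/N-2\Lambda^2\le D(f)\,(N-2N^2)\le D(f)/8.
\]
Consequently,
\[
J\le\left(\frac{\pi+3}{r(r-1)}+\frac18e^{-r/(4\pi)}\right)D(f).
\]
Together with \eqref{first}, this proves the statement.
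\end{proof}

\section{Proof of Theorem \ref{main}}\label{pfmain}

The positivity of $X_n(\C)$ was noted in Subsection \ref{spectra}. For $m\ge k$ put
\[
\psi_m=\frac{X_m(F,\C)^2}{X_m(\C)},\qquad A_m=\E\psi_m,\qquad A_\infty=\frac{v(F,\C)^2}{v(\C)},\qquad z=v(F,F,\C).
\]
By \eqref{mean}, the middle term of \eqref{eqmain} equals $A_n-A_\infty$ for every $t$. The choice $t=v(F,\C)/v(\C)$ shows that it is non-negative. With $s=n-k+1$, it remains to prove that
\begin{equation}\label{goal}
A_n-A_\infty\le\frac{c_k}s\,(A_\infty-z).
\end{equation}

\textbf{Case 1.} All the sets lie in a finite-dimensional subspace $\R^d\subset H$. Their $m$-dimensional spectra are then their images under a standard Gaussian $m\times d$ matrix $G_m$.

We first show that the $A_m$ are finite and converge to $A_\infty$. Almost surely $\Sigma_m=G_m^\top G_m/m$ tends to the identity. For $m\ge d$ the map $G_m$ is $\sqrt m\,\Sigma_m^{1/2}$ followed by an isometric embedding. Thus, for large $m$,
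\[
X_m(K_1,\dots,K_j)=\frac{m^{j/2}\kappa_{m-j}}{\binom mj\kappa_m}\,\tV(\Sigma_m^{1/2}K_1,\dots,\Sigma_m^{1/2}K_j).
\]
The coefficient tends to $j!/(2\pi)^{j/2}$, so $\psi_m\to A_\infty$ almost surely.

The function $(a,b)\mapsto(a^2/b)^2$ is convex for $b>0$. By \eqref{kub} and Jensen's inequality, $\E\psi_m^2$ is therefore non-increasing in $m$. By monotonicity of mixed volumes, $\psi_k$ is at most a constant times $\|G_k\|^{k+1}$, so $\E\psi_k^2<\infty$. Hence the $\psi_m$ are uniformly integrable and $A_m\to A_\infty$.

For $m\ge k+1$, apply Statement \ref{one} to the $m$-dimensional spectra and take expectations. By \eqref{mean}, the mean of $D(\spec_mF)$ is $A_m-z$, which is thus non-negative. We obtain
\[
A_{m-1}-z\le(1+\varepsilon_{m-k+1})(A_m-z).
\]
Iterating and passing to the limit gives $A_n-z\le P_s\,(A_\infty-z)$, where $P_s=\prod_{r>s}(1+\varepsilon_r)$. So \eqref{goal} follows once we check that $P_s\le1+c_k/s$.

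The first expression in the definition of $\varepsilon_r$ gives a telescoping product:
\begin{equation}\label{tele}
P_s\le\prod_{r>s}\frac{r(r+k-1)}{(r-1)(r+k)}=1+\frac ks.
\end{equation}
The second gives
\[
\sum_{r>s}\varepsilon_r\le\frac{\pi+3}s+\frac\pi2e^{-s/(4\pi)}\le\frac{\pi+3+2\pi^2/e}{s}\le\frac{14}s.
\]
For $s\ge14$ it follows that $P_s\le e^{14/s}\le1+14(e-1)/s$. For $s<14$ we use $1+\varepsilon_r\le r/(r-1)$ and get $P_s\le\frac{14}sP_{14}\le14e/s$. In both cases $P_s\le1+40/s$.

\textbf{Case 2.} The sets are arbitrary. Replace each set occurring in $F$ and $\C$ by its approximating polytope from Subsection \ref{spectra}. By \eqref{approx}, $v(\C^\nu)>0$ for large $\nu$, and Case 1 applies. As $\nu\to\infty$, the corresponding numbers $A_\infty$ and $z$ converge to those of the original sets, and the variables $\psi_n$ converge almost surely. Fatou's lemma gives \eqref{goal}. \qed

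\begin{proof}[Proof of Corollary \ref{corL1}]
Put $U_0=1$ and $U_j=X_n(K_1,\dots,K_j)/v(K_1,\dots,K_j)$. Apply Theorem \ref{main} with $F=K_j$, $\C=(K_1,\dots,K_{j-1})$ and $t=v(F,\C)/v(\C)$. Here $\Delta(F;\C)=\delta_j\,v(F,\C)^2/v(\C)$, so $\delta_j\ge0$. Since $\E U_{j-1}=1$, the Cauchy--Schwarz inequality and \eqref{eqmain} give
\begin{equation}\label{U}
\big(\E|U_j-U_{j-1}|\big)^2\le\E\frac{(U_j-U_{j-1})^2}{U_{j-1}}\le\frac{c_j\delta_j}{n-j+1}.
\end{equation}
Take square roots and sum over $j$. The last bound of the corollary follows from $\sum_{i\le k}i^{-1/2}\le2\sqrt k$ and $2\sqrt{40}<13$.
\end{proof}

\section{Proof of Remark \ref{sharp}}\label{pfrem}

Suppose that the $C_i$ are finite sums of segments. Then so are their spectra. The proof of \eqref{first} did not use smoothness, so we may repeat it for such sets. By multilinearity, the density \eqref{mu} is now a non-negative combination of functions $|(x_1|\Pi)\wedge\dots\wedge(x_r|\Pi)|$, where the $\Pi$ are fixed $r$-dimensional subspaces.

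Consider one component of this mixture. The directions $\theta_1,\theta_2$ of $x_1|\Pi$ and $x_2|\Pi$ are distributed as in Lemma \ref{FH} with $p=1$. Given these directions, $x_1$ and $x_2$ are independent, and the conditional mean of $\varphi(x_i)$ is $\bar\varphi(\theta_i)$ for one and the same function $\bar\varphi$. Lemma \ref{FH} for $\bar\varphi$ and Jensen's inequality, averaged over the components, give $D(g_\varphi)\le J/(r^2-1)$. So $\varepsilon_r$ may be replaced by $1/(r^2-1)$, and the product \eqref{tele} becomes $1+1/s$. In Case 2 only $F$ has to be approximated. This proves the first assertion.

For the second, let $C_i=[0,e_i]$ with orthonormal $e_1,\dots,e_{k-1}$, and let $K$ be a $d$-dimensional unit ball orthogonal to these vectors. Let $\Pi$ be the orthogonal complement of the segments $\spec_nC_i$. It has dimension $s=n-k+1$ and is independent of $\spec_nK$. By \eqref{proj},
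\[
X_n(K[j],\C)=X_n(\C)\,W_s\big((\spec_nK|\Pi)[j]\big),\qquad j\le s.
\]
The last factor is independent of $X_n(\C)$ and is distributed as $X_s(K[j])$. In particular, taking $n$ large, $v(K[j],\C)=v(\C)\,v(K[j])$ for all $j$. So \eqref{eqmain} with $F=K$ and a constant $c$ in place of $c_k$ reads
\[
\Var X_s(K)\le\frac cs\big(v(K)^2-v(K,K)\big).
\]

Let $d\to\infty$. We have $v(K)=\E\chi_d$ and $v(K,K)=\E\chi_d\,\E\chi_{d-1}=d-1$, so the expression in brackets tends to $1/2$. Further, $X_s(K)$ is the average of $|G^\top u|$ over $u\in S^{s-1}$, where $G$ is a standard Gaussian $s\times d$ matrix. Write $GG^\top=dI+\sqrt d\,R$. The matrices $R$ are bounded in probability, so
\[
X_s(K)-\sqrt d-\frac{\tr R}{2s}\longrightarrow0\quad\text{in probability}.
\]
By the central limit theorem, $X_s(K)-\sqrt d$ converges in law to a normal variable of variance $1/(2s)$. Hence $\liminf\Var X_s(K)\ge1/(2s)$, which forces $c\ge1$. \qed

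\section{Proofs of Theorems \ref{thAF} and \ref{thMink}}

\begin{proof}[Proof of Theorem \ref{thAF}]
The numbers $v(\C)$ and $v(L,\C)$ are positive by Subsection \ref{spectra}. Put
\[
a=\frac{v(K,L,\C)}{v(L,L,\C)},\qquad F=K-aL,\qquad b=\frac{v(F,\C)}{v(L,\C)},
\]
where $F$ is a formal difference. Then $v(F,L,\C)=0$ and $v(F-bL,\C)=0$. Deficits are non-negative by Theorem \ref{main}, so
\[
0\le\Delta(F-bL;\C)=-v(F,F,\C)-b^2v(L,L,\C).
\]
Hence $v(F,F,\C)\le0$, which is \eqref{AFH}.

Suppose that equality holds. Then $b=0$, so $v(F,\C)=0$ and $\Delta(F;\C)=0$. Apply Theorem \ref{main} to the $(k-2)$-tuple $\C$ with $n=k$ and $t=0$. It gives $X_k(F,\C)=0$ almost surely. Let $D$ be the form \eqref{D} for the tuple $\spec_k\C$. Then $D(\spec_kF)=-X_k(F,F,\C)$. This variable is non-negative and has mean zero, so it vanishes almost surely. On this event the Cauchy--Schwarz inequality gives $D(\spec_kF,M)=0$ for every $M$. As $X_k(F,\C)=0$, this is \eqref{as}.

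Conversely, substitute $M=\spec_kK$ and $M=\spec_kL$ in \eqref{as} and take expectations. We obtain $v(K,K,\C)=a\,v(K,L,\C)$ and $v(K,L,\C)=a\,v(L,L,\C)$. These identities give equality in \eqref{AFH} and the value of $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMink}]
The numbers $w_j=\tV(K[j],L[k-j])$ are positive by the assumption on dimensions, and they form a log-concave sequence by \eqref{AFH}. Hence
\begin{equation}\label{M1}
w_1^k\ge w_0^{k-1}w_k.
\end{equation}
We claim that equality in \eqref{M1} forces $K$ and $L$ to be homothetic.

In the case of equality the sequence is geometric, and after rescaling $L$ it is constant. Apply Theorem \ref{thAF} with $\C=(K[j-1],L[k-j-1])$ for $1\le j<k$. Here $a=1$, so almost surely all the numbers $X_k(K[j],L[k-j])$, $0\le j\le k$, are equal and positive. Thus the two spectra have the same positive volume and give equality in Minkowski's first inequality in $\R^k$. By \cite[Theorem 7.2.1]{Sch}, they are almost surely translates of each other.

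Put $g(\xi)=\sup_K\xi-\sup_L\xi$, with the suprema taken over countable dense subsets. This variable is square integrable by Fernique's theorem. The difference of the support functions of the two spectra is $u\mapsto g(\sum_iu_i\xi_i)$, and we have just shown that it is linear. In particular,
\[
g\Big(\frac{\xi_1+\xi_2}{\sqrt2}\Big)=\frac{g(\xi_1)+g(\xi_2)}{\sqrt2}\quad\text{almost surely}.
\]
Taking expectations gives $\E g=0$. Let $g=\sum_jg_j$ be the Wiener chaos expansion. Conditioning on $\xi_1$ and using Mehler's formula, we get $\sum_j2^{-j/2}g_j=2^{-1/2}g$. So $g=g_1$, that is, $g(\xi)=\xi(w)$ almost surely for some $w\in H$.

By the Cameron--Martin theorem, the same identity holds almost surely for the process $\xi+m\langle y,\cdot\rangle$, for any fixed $y\in H$ and all $m\in\mathbb N$. Dividing by $m$ and letting $m\to\infty$ gives
\[
\sup_{h\in K}\langle y,h\rangle=\sup_{h\in L}\langle y,h\rangle+\langle y,w\rangle.
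\]
Hence $K=L+w$, and the claim is proved.

(1) By \eqref{genAF} and \eqref{approx},
\[
\tV(K_1,\dots,K_k)^{k-1}\ge\prod_{i=2}^k\tV(K_1,K_i[k-1]).
\]
Estimating each factor by \eqref{M1} gives the inequality. Equality requires equality in \eqref{M1} for every pair $K_1,K_i$, so the sets are homothetic. The converse follows from homogeneity and translation invariance.

(2) By \eqref{approx}, the hypothesis extends to $M=K$ and $M=L$. Thus $w_k=w_1$ and $w_{k-1}=w_0$. Now \eqref{M1} gives $w_k\ge w_0$, and by symmetry $w_0\ge w_k$. So equality holds in \eqref{M1}. The sets are therefore homothetic, and $V_k(K)=V_k(L)$ shows that they are translates.
\end{proof}

\section{Proof of Theorem \ref{thW}}\label{pfW}

Apply \eqref{U} with all the sets equal to the closed convex hull $K$ of the Wiener spiral. The variable $X_n(K[j])$ is a constant multiple of $V_j(\Gamma_n)$, so the $U_j$ in \eqref{U} are those of the theorem. By \eqref{GV},
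\[
1-\delta_k=\frac{\kappa_{k-1}\kappa_{k+1}}{\kappa_k^2}=\frac2{k+1}\cdot\frac{\Gamma(\frac k2+1)^2}{\Gamma(\frac{k+1}2)^2}.
\]
Log-convexity of the gamma function gives $\Gamma(\frac{k+1}2)^2\le\Gamma(\frac k2)\Gamma(\frac k2+1)=\frac2k\Gamma(\frac k2+1)^2$. Hence $\delta_k\le1/(k+1)$. It remains to note that $(k+1)(n-k+1)\ge n+1$. \qed

\end{document}
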